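\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{clm}{Claim}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\Rec}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\hgt}{\operatorname{ht}}
\newcommand{\mass}{\operatorname{mass}}
\newcommand{\exc}{\operatorname{exc}}

\title{\LARGE\bf On the Inapproximability of the Minimal Revision Problem\\ of Specification Automata}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot that cannot carry out a task should offer its user a similar task that it can carry out.
When the task is an automaton, the Minimal Revision Problem (MRP) asks for the fewest literals whose removal from the transition guards makes the task feasible. This problem is known to be NP-complete.
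We show that, unless NP${}={}$ZPP, no polynomial time algorithm approximates MRP within $n^{1/2-\varepsilon}$ for any fixed $\varepsilon>0$, where $n$ is the total number of states and transitions of the system and the automaton.
This holds even for deterministic automata whose states are all final.
If the literals in the guards are also counted in the size, we obtain the exponent $1/3$ in place of $1/2$.
If the literals carry preference weights written in binary, the exponent $1/2$ holds with respect to the full input length, with three atomic propositions.
The proof is self-contained and does not use the PCP theorem.
\end{abstract}

\section{Introduction}

In automata theoretic planning, a robot is modeled by a finite state machine and its task by an automaton on infinite words. A plan is an accepting run of their product. Users do not always know what the robot can do, so the product may have no accepting run. A planner is then more helpful if it proposes a feasible task that gives up as few requirements as possible.

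\citet{KFS14} formalized this goal as the Minimal Revision Problem (MRP) and proved that it is NP-complete. They also gave a fast heuristic, which is usually optimal in their experiments but has no constant approximation ratio. \citet{KF14} added weights that express how much the user cares about each requirement. These results leave open how good the worst-case guarantee of any efficient algorithm can be.

Part of the answer follows from work on Red-Blue Set Cover, which MRP contains. It is NP-hard to achieve a ratio of $2^{\log^{1-o(1)}n}$ \citep{CDKM00,DS04}, a factor smaller than every power of $n$. The published polynomial lower bounds that we know of assume an average-case hypothesis, the Dense versus Random conjecture, and reach the exponent $1/4$ \citep{CMV23}.

This paper proves a lower bound of $n^{1/2-\varepsilon}$, where $n$ counts states and transitions, under the worst-case assumption NP${}\ne{}$ZPP. There are two ingredients. The first is a gap construction in which two random hash functions read the same word, and each makes collisions in the other expensive. The second uses the product structure of MRP. The system and the automaton each store half of the state of the construction, so each has about the square root of its size.

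\section{Problem Formulation}

We use the model of \citet{KFS14}. A \emph{system} $\T$ is a finite directed graph with an initial state. Each state is labeled by the set of atomic propositions that hold in it. A \emph{specification automaton} $\B$ is a B\"uchi automaton whose transitions carry propositional \emph{guards} in disjunctive normal form. In one step of the product, the system enters a successor state and the automaton takes a transition whose guard holds on the label of that state. We say that $\B$ is \emph{satisfiable on} $\T$ if some infinite run of the product visits final states of $\B$ infinitely often. A \emph{revision} replaces some occurrences of literals in the guards by $\top$. It is \emph{valid} if the revised automaton is satisfiable on $\T$.

\begin{prob}[MRP]
Given $\T$ and $\B$, with $\B$ not satisfiable on $\T$, find a valid revision that replaces as few occurrences as possible.
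\end{prob}

\begin{prob}[Min-Sum Revision; \citealp{KF14}]
Given in addition a nonnegative integer weight for each occurrence, find a valid revision of least total weight.
\end{prob}

The NP-completeness proof of \citet{KFS14} is carried out for a graph problem, which we need only with unit class weights.

\begin{prob}[Minimal Connecting Edge, MCE]
We are given a directed graph with a source and a sink, and a set of candidate edges partitioned into classes. Add as few classes as possible so that the sink becomes reachable from the source.
\end{prob}

Let $n$ be the total number of states and transitions of $\T$ and $\B$. Let $n'$ be $n$ plus the number of literal occurrences in $\B$.

\begin{thm}\label{thm:main}
Fix $\varepsilon>0$. Unless $\mathrm{NP}=\mathrm{ZPP}$, no polynomial time algorithm approximates
\begin{itemize}
\item[(a)] MRP within $n^{1/2-\varepsilon}$;
\item[(b)] Min-Sum Revision within $|I|^{1/2-\varepsilon}$, where $|I|$ is the input length with weights in binary, even with three atomic propositions and two distinct weights;
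\item[(c)] MRP within $(n')^{1/3-\varepsilon}$;
\item[(d)] MCE within $|G|^{1/4-\varepsilon}$, where $|G|$ counts nodes, edges and candidate edges, even if together they form an acyclic graph.
\end{itemize}
Parts (a)--(c) hold even if $\B$ is deterministic, all its states are final, and each guard is a conjunction of distinct literals.
\end{thm}

The hard instances in (a) have guards of polynomial length, which $n$ does not count. Part (c) counts them, and part (b) replaces them by weights.

\section{Preliminaries}

Entropy $H$ and mutual information $I$ are measured in natural logarithms. Besides the chain rule and data processing, we use two standard facts.
\begin{itemize}
\item[(E1)] If $f_Y$ is a sub-probability distribution determined by $Y$, then $H(Z\mid Y)\le\E\ln(1/f_Y(Z))$.
\item[(E2)] Let $Z_1,\dots,Z_K$ be independent and uniform on a finite set $\Sigma$, and condition on an event of probability at least $1/2$. Then, for every random variable $X$,
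\[
\frac1K\sum_{k}H(Z_k\mid X)\ge\ln|\Sigma|-\frac{H(X)+\ln2}{K}.
\]
\end{itemize}
Fact (E2) holds because the joint entropy after conditioning is at least $K\ln|\Sigma|-\ln2$.

Fix $0<\varepsilon<1/10$. Let $\Psi$ be a 3-CNF formula with $v$ variables and $m\ge2$ nonempty clauses. For a constant $C=C(\varepsilon)$, put
\[
r=\lceil C\log_2(vm)\rceil,\quad R=2^r,\quad \lambda=\ln R,\quad N=4mrv,\quad \gamma=4\ln(N\lambda).
\]
As $C$ grows, $\gamma/\lambda$ tends to $0$ uniformly over all formulas. We choose $C$ so that
\begin{equation}\label{eq:small}
\gamma\le c_0\varepsilon^2\lambda
\end{equation}
for a sufficiently small absolute constant $c_0>0$. In particular, $(N\lambda)^4\le R^{\varepsilon/4}$. All constants hidden in $O(\cdot)$ are absolute. We write $[R]=\{0,\dots,R-1\}$.

\begin{defn}[Table]
A \emph{table} $\delta$ consists of permutations $\delta_{t,\xi}$ of $[R]$, for $1\le t\le N$ and $\xi\in\{0,1\}$. Its graph has nodes $(t,x)$, for $0\le t\le N$ and $x\in[R]$, and an edge with bit $\xi$ from $(t-1,x)$ to $(t,\delta_{t,\xi}(x))$. We call $t$ the \emph{layer} of $(t,x)$. The \emph{path} of a binary word is the path from the root $(0,0)$ that spells the word.
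\end{defn}

\begin{defn}[Test]
A \emph{test} is a sequence of $4mr$ clauses of $\Psi$. We read a word in $\{0,1\}^N$ as $4mr$ blocks, each an assignment to the $v$ variables. The word \emph{passes} the test if every block satisfies the corresponding clause.
\end{defn}

\section{The Word Cover Problem}

Choose, uniformly and independently, $R$ \emph{left} tables $\alpha^i$, $R$ \emph{right} tables $\delta^j$, and $R^2$ tests $\tau_{ij}$, where $i,j\in[R]$.

\begin{defn}[Cover]
A \emph{cover} is an array of words $y_{ij}\in\{0,1\}^N$ such that $y_{ij}$ passes $\tau_{ij}$. It \emph{uses} a node of $\alpha^i$ if the node lies on the path of $y_{ij}$ for some $j$. It uses a node of $\delta^j$ if the node lies on the path of $y_{ij}$ for some $i$. Its \emph{cost} is the number of used non-root nodes, summed over all $2R$ tables.
\end{defn}

\begin{thm}\label{thm:gap}
If $\Psi$ is satisfiable, there is always a cover of cost $2RN$. If $\Psi$ is unsatisfiable, then with probability at least $1/2$ every cover costs more than $R^{2-\varepsilon}/24$.
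\end{thm}

For the first statement, repeat one satisfying assignment in every block of every word. The second is proved in the Appendix.

Informally, an unsatisfiable formula forces the words in a row to differ. Their paths can use few nodes only if they merge after separating. This is easy to arrange for one table. However, words that merge in a random table carry information about that table. The words in row $i$ must carry such information about many different right tables. This makes them still more varied, so they need still more merging in $\alpha^i$. We show that there must be strictly more merging on the left than on the right, and also the reverse.

\subsection{Word Cover as a Revision Problem}

We build a system and an automaton whose product checks all pairs $(i,j)$ in turn, forever. A \emph{configuration} consists of four $r$-bit fields $(i,x,j,x')$, where $x$ and $x'$ are the current positions in $\alpha^i$ and $\delta^j$. All fields are initially zero. The construction has a parameter $\rho\in\{0,r,2r\}$. Put $W=R^2$.

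\paragraph{States}
Both machines have a clock that advances in each step, modulo a common period. Thus their clocks agree under every revision. For each clock value, a fixed set of $\rho$ bit positions of the configuration is stored by the automaton, and the other $4r-\rho$ are stored by the system. The system also has scratch memory for one literal of $\Psi$ and $O(1)$ bits. All automaton states are final. Each clock value performs one of three kinds of step.

\paragraph{Local steps}
The system updates its own memory, possibly nondeterministically, and enters a state with the empty label. The automaton keeps its bits, with guard $\top$.

\paragraph{Swap steps}
One position of the system and one position of the automaton change owner. The system has two successors, one for each guess of the automaton's bit, and it stores the guess. In the label of the successor, the propositions $\pi^s_1,\dots,\pi^s_W$ all equal the bit that the system gives away, and $\pi^a_1,\dots,\pi^a_W$ all equal the guess.

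The automaton has two transitions, one for each bit $\xi$ that it may receive and store. The guard is a conjunction of $2W$ literals. It says that every $\pi^s_k$ equals $\xi$ and that every $\pi^a_k$ equals the bit that the automaton gives away.

Any division of the positions can be reached from any other by at most $\rho$ swaps. Since $\rho\le2r$, the system can be given any two fields.

\paragraph{Payment steps}
To pay for $(i,x)$, we first arrange that the automaton stores the first $\rho$ bits of this $2r$-bit string. The system stores the remaining bits $u$ and enters a state labeled $\{\pi_u\}$. Both machines keep their bits, and the guard is
\[
\bigwedge_{u'\in\{0,1\}^{2r-\rho}}\neg\pi_{u'}.
\]
Exactly one of these literals is violated. Payment for $(j,x')$ is defined in the same way.

\paragraph{Structure}
In one period the machines do the following for $t=1,\dots,N$, with swaps inserted as needed.
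\begin{enumerate}
\item If $t$ begins a block, the system takes $i$ and $j$. It chooses a literal of the clause that $\tau_{ij}$ assigns to the block, and remembers it.
\item The system chooses a bit $\xi$ and remembers it. If position $t$ belongs to the variable of the remembered literal, $\xi$ must satisfy that literal.
\item The system takes $(i,x)$ and sets $x\gets\alpha^i_{t,\xi}(x)$. It then takes $(j,x')$ and sets $x'\gets\delta^j_{t,\xi}(x')$.
\item The machines pay for $(i,x)$ and then for $(j,x')$.
\end{enumerate}
After this they reset $x$ and $x'$ to zero, advance $(i,j)$ to the next pair in cyclic order, and restore the initial division of positions. Unreachable system states are discarded.

The period is $O(Nr)$, and every state has $O(1)$ successors. Hence $\T$ has $O(Nrv\,2^{4r-\rho})$ states and transitions, and $\B$ has $O(Nr2^\rho)$. There are $O(Nr2^\rho R^2)$ literal occurrences. The automaton is deterministic. It is not satisfiable on $\T$, because the first payment step is blocked.

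\begin{lem}\label{lem:red}
A cover of cost $K$ yields a valid revision of cost $K$. A valid revision of cost $K<W$ yields a cover of cost at most $K$.
\end{lem}

\begin{proof}
A literal occurrence in a payment guard is specified by the clock, the bits of the automaton and the index $u'$. These data specify a side, a layer $t\ge1$, a table and a position. So the occurrences correspond bijectively to the non-root nodes of the $2R$ tables.

Given a cover, remove the occurrences that correspond to its used nodes. The run that guesses correctly in every swap and spells $y_{ij}$ in each period for $(i,j)$ is then never blocked.

Conversely, if fewer than $W$ occurrences are removed, every swap guard keeps a $\pi^s$-literal and a $\pi^a$-literal. Every swap in a run therefore transfers both bits correctly. The first $R^2$ periods of an infinite run spell a cover, and the occurrence for each of its used non-root nodes must have been removed.
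\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The construction takes polynomial time. By Theorem \ref{thm:gap} and Lemma \ref{lem:red}, the optimum is at most $2RN$ if $\Psi$ is satisfiable. Otherwise it exceeds $R^{2-\varepsilon}/24$ with probability at least $1/2$. By \eqref{eq:small}, the ratio of these bounds is at least $R^{1-2\varepsilon}$, and the sizes are as follows.

(a) For $\rho=2r$ we have $n\le R^{2+\varepsilon}$.

(b) Take $\rho=2r$, so there is one payment proposition. Replace the two families of $W$ propositions by two single propositions whose literals have weight $W$. Payment literals have weight $1$. Lemma \ref{lem:red} still holds, and $|I|\le R^{2+\varepsilon}$.

(c) For $\rho=r$ we have $n'\le R^{3+\varepsilon}$.

(d) Take $\rho=0$, so there are no swaps. Use the graph of $\T$, with the initial state as source, and redirect the transitions that finish the last pair to a new sink. This graph is acyclic. The edges that enter payment states are the candidate edges, grouped by the occurrence that they violate. The optimum is the least cost of a cover, and $|G|\le R^{4+\varepsilon}$.

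In each case the size is at most $R^{d+\varepsilon}$, with $d=2,2,3,4$ respectively, and $(R^{d+\varepsilon})^{1/d-2\varepsilon}\le R^{1-2\varepsilon}$. Suppose that an algorithm achieves the exponent $1/d-2\varepsilon$. Run it on the instance, and accept $\Psi$ if the returned cost is at most $R^{2-\varepsilon}/24$. The random choices can be generated by rejection sampling with a polynomial cutoff, and we accept if the sampling fails. Satisfiable formulas are always accepted, and unsatisfiable ones are rejected with constant probability. Thus $\mathrm{NP}\subseteq\mathrm{coRP}$, which implies $\mathrm{NP}=\mathrm{ZPP}$. Since $\varepsilon$ can be arbitrarily small, the theorem follows.
\end{proof}

\section{Related Work}

MCE is a directed form of the minimum label path problem. \citet{HMS07} give an $O(\sqrt n)$-approximation for the undirected problem on $n$ nodes and exclude polylogarithmic ratios. \citet{CIMPS02} connect the closely related Venetian Routing problem to Label Cover. Polynomial lower bounds under Dense versus Random conjectures are due to \citet{KLSS21} for paths with sets of colors, and to \citet{CMV23} for Red-Blue Set Cover, where the exponent $1/4$ refers to the number of sets. \citet{EK18} study the parameterized complexity of colored paths. In these works the graph or set system is given explicitly. Parts (a)--(c) of Theorem \ref{thm:main} use the fact that MRP presents it as a product.

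Several of our tools are adapted from elsewhere. Amplifying a gap by randomly sampled conjunctions of tests goes back to \citet{BS92}. A table is an iterated hash function, and collisions that an adversary prepares in advance for such functions are studied by \citet{CDGS18}. Fact (E2) is the averaging step familiar from parallel repetition \citep{Raz98}. Conditioning on a random number of samples to reduce mutual information appears in \citet{RT12}. Bounding the probability of a subgraph of random permutations by its number of edges minus nodes is standard; see \citet{LP10}. The valleys in the Appendix are a discrete version of the local minima of prescribed depth in \citet{NP89}. The proof does not depend on any theorem from these papers.

\section{Conclusions}

Unless NP${}={}$ZPP, no efficient revision procedure can guarantee a ratio of $n^{1/2-\varepsilon}$ in the number of states and transitions, even for deterministic safety specifications. We do not claim that the exponents in Theorem \ref{thm:main} are optimal. We also leave open whether the reduction can be derandomized, and whether the exponent $1/2$ holds for unweighted MRP when all literals are counted.

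\section{Appendix: Lower Bound on the Cost of a Cover}

Let $\Psi$ be unsatisfiable, and put $L=R^{1-\varepsilon}/6$. Suppose, for a contradiction, that a cover of cost at most $RL/4=R^{2-\varepsilon}/24$ exists with probability more than $1/2$. We condition on this event throughout, and we fix such a cover as a function of the tables and tests.

At most $R/4$ tables have more than $L$ used non-root nodes. Replace $y_{ij}$ by the empty word whenever $\alpha^i$ or $\delta^j$ is such a table. The path of the empty word consists of the root. At least three quarters of the words are unchanged, and now every table has at most $L$ used non-root nodes and at most $2L$ used edges.

\subsection{Records and Descents}

The \emph{mass} of a node or edge of $\delta^j$ is the fraction of indices $i$ for which the path of $y_{ij}$ contains it. The \emph{height} of a used node or edge is $\hgt=\ln(1/\mass)$. Heights lie in $[0,\lambda]$, the root has height $0$, and an edge is at least as high as its endpoints.

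Order the used nodes of each layer by decreasing mass, breaking ties by position. The \emph{name} of a node $u$ is its layer together with its rank in this order. The rank is at most $e^{\hgt(u)}$.

The \emph{record} $B^j$ lists the used nodes and edges of $\delta^j$, with their bits and masses, and refers to nodes only by name. Let $B^j_b$ be its part of height at most $b$. Define the records $A^i$ of the left tables in the same way, and let $\Rec$ be the list of all $2R$ records. A record has $O(L)$ items, each with $R^{O(1)}$ possible values. The masses in a layer sum to at most $1$, so $B^j_b$ has at most $(2N+1)e^b$ items. Hence, for fixed or random indices,
\begin{equation}\label{eq:size}
H(A^i)=O(L\lambda),\qquad H(B^j_b)=O(N\lambda e^b),\qquad H(\Rec)=O(RL\lambda).
\end{equation}

From now on, $i$ and $j$ are uniform and independent of each other and of the tables and tests. Write $y=y_{ij}$, $A=A^i$, $B_b=B^j_b$ and $\delta=\delta^j$. A path $u_0,e_1,u_1,\dots,e_T,u_T$, with $T\in\{0,N\}$, has \emph{descent}
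\[
\sum_{t=1}^T\big(\hgt(e_t)-\hgt(u_t)\big).
\]
Let $D'$ and $D$ be the descents of the paths of $y$ in $\alpha^i$ and in $\delta^j$, respectively. Let $F=H(y\mid\Rec,i,j)$.

\begin{clm}\label{c:up}
$H(y\mid A)\le\E D'+\lambda+\ln2$.
\end{clm}

\begin{proof}
Walk from the root in $A$, leaving a node $u$ along an edge $e$ with probability $\mass(e)/\mass(u)$. This defines a sub-probability distribution on $\{0,1\}^N$. Mix it equally with the point mass on the empty word, and call the result $f_A$. Along the left path of $y$,
\[
\ln\frac1{f_A(y)}=\ln2+\sum_t\big(\hgt(e_t)-\hgt(u_{t-1})\big)=\ln2+D'+\hgt(u_T).
\]
Now apply (E1).
\end{proof}

\begin{clm}\label{c:forced}
$F\ge3\lambda$.
\end{clm}

\begin{proof}
Let $\Theta=4mr\ln m$. By (E2) and \eqref{eq:size}, $H(\tau_{ij}\mid\Rec,i,j)\ge\Theta-1$. Every assignment violates some clause, so a word of length $N$ passes at most $(m-1)^{4mr}$ tests. Therefore
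\[
H(\tau_{ij}\mid y)\le\Theta-\tfrac34\cdot4mr\ln\tfrac m{m-1}\le\Theta-3r.
\]
Since $H(\tau_{ij}\mid\Rec,i,j)\le F+H(\tau_{ij}\mid y)$, we get $F\ge3r-1\ge3\lambda$.
\end{proof}

\begin{clm}\label{c:main}
$H(y\mid A)\ge\E D+F-\lambda$.
\end{clm}

The three claims give $\E D'\ge\E D+\lambda-\ln2>\E D$. Exchanging left and right gives $\E D>\E D'$. This contradiction proves Theorem \ref{thm:gap}, so it remains to prove Claim \ref{c:main}. All paths and heights below are on the right side. Put
\[
a=\varepsilon\lambda,\qquad w=a/2,\qquad \ell=\lambda-a=\ln(6L).
\]

\subsection{Valleys and Peaks}

The \emph{$b$-components} of the path of $y$ are the subpaths that remain when all nodes and edges of height more than $b$ are deleted. A node $u$ is a \emph{valley} if it is the lowest node of its $(\hgt(u)+w)$-component, with ties resolved in favor of the earliest node. The root is a valley.

Number the valleys $0,\dots,J$ along the path, and let their heights be $\phi_0=0,\phi_1,\dots,\phi_J$. For $k\ge1$, \emph{peak} $k$ is the first highest edge between valleys $k-1$ and $k$. Let $P_k$ be its height. Sums over $k$ run from $1$ to $J$. We need three properties.
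\begin{itemize}
\item[(V1)] The $(\hgt(u)+w)$-component of any node $u$ contains a valley of height at most $\hgt(u)$. Indeed, its earliest lowest node is a valley.
\item[(V2)] $P_k>\max(\phi_{k-1},\phi_k)+w$. Otherwise the higher of the two nodes, or the later one in a tie, would not be a valley.
\item[(V3)] $D^*:=D-\sum_k(P_k-\phi_k)\ge0$. Indeed, height decreases along the path only in passing from an edge to its head. So the terms of $D$ from peak $k$ to valley $k$ sum to at least $P_k-\phi_k$, and all terms are nonnegative.
\end{itemize}

Let $z$ consist of $y$ and the names of its valleys. To encode the non-root names, give a name of rank $q$ probability $1/(2N(1+\lambda)q)$, and give the end of the list probability $1/2$. By (E1),
\begin{equation}\label{eq:names}
H(z\mid A)\le H(y\mid A)+\E\sum_k\phi_k+\gamma(\E J+1).
\end{equation}
We will bound $H(z\mid A)$ from below by revealing the right record in order of height.

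\subsection{Decoupling the Two Sides}

Let $S=\lceil L\lambda\rceil$. Choose $s\in\{0,\dots,S-1\}$ and $j_1,\dots,j_S\in[R]$ uniformly and independently of each other and of everything so far. Put
\[
X_b=(s,B_b^{j_1},\dots,B_b^{j_s}).
\]
For fixed $s$, replacing $j$ by $j_{s+1}$ does not change the law of $(A,B_b,X_b)$. The chain rule therefore gives
\begin{equation}\label{eq:pin}
I(A;B_b\mid X_b)=\frac1S\,I(A;B_b^{j_1},\dots,B_b^{j_S})\le\frac{H(A)}S=O(1).
\end{equation}

A \emph{level} is a real number $\beta\in[-\gamma,\lambda+\gamma]$. Integrals are over this interval unless limits are shown. For a level $\beta$, put
\[
M=e^\beta,\quad b_-=\beta-\gamma,\quad b_+=\beta+\gamma+w,\quad B_\pm=B_{b_\pm},\quad X=X_{b_+},
\]
and
\[
\Delta(\beta)=H(z\mid A,B_-,X)-H(z\mid A,B_+,X).
\]
The function $\Phi(b)=H(z\mid A,B_b,X_{b+w+2\gamma})$ is nonincreasing and takes values between $F$ and $H(z\mid A)$. Moreover, $\Delta(\beta)\le\Phi(b_-)-\Phi(b_+)$. Hence
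\begin{equation}\label{eq:tele}
\int\Delta(\beta)\,d\beta\le(w+2\gamma)\big(H(z\mid A)-F\big).
\end{equation}

Let $\Lambda$ be the logarithm of the number of possible tables. The index $j$ is independent of $X$ and the tables jointly, and $H(\delta\mid X)\ge H(\delta\mid X,j)$. So (E2), \eqref{eq:size} and \eqref{eq:small} give
\begin{equation}\label{eq:def}
\Lambda-H(\delta\mid X)\le\frac{H(X)+\ln2}R
=O\!\left(\frac{LN\lambda^2e^{\gamma+w}}R\,M\right)=O(M).
\end{equation}

\subsection{The Information at One Level}

Fix a level $\beta$. Call a valley \emph{active} if its height is at most $\beta+\gamma$, and \emph{low} if its height is at most $b_-$. A \emph{piece} is a $b_+$-component that contains an active valley. The union $U$ of the pieces is a subgraph of $B_+$. By (V1), it contains every node of the path whose height is at most $\beta+\gamma$. This implies the following.
\begin{itemize}
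\item[(P)] Given $(B_+,X)$, a node of $B_+$ of height at most $\beta+\gamma$ lies in $U$ with probability equal to its mass. An edge of $B_+$ lies in $U$ with probability at most its mass.
\end{itemize}
Indeed, this holds when all random choices other than $i$ are fixed, and the masses are written in $B_+$.

A \emph{sample} consists of $A$, $z$, and the path of $y$ written with names and heights. Given $(B_+,X)$, draw independent samples $q=1,2,\dots$ from the conditional law of this tuple, independently of $\delta$. Write $A_q$, $z_q$ and $U_q$ for the data of sample $q$. Let $\Gamma_0$ consist of the nodes of $B_-$ and no edges, and let $\Gamma_q=\Gamma_{q-1}\cup U_q$. Every $\Gamma_q$ is a subgraph of $B_+$, so it embeds in the graph of $\delta$.

The connected components of $U_q\cap\Gamma_{q-1}$ are the \emph{old components} of sample $q$. Suppose that the sample has $p_q$ pieces and $c_q$ old components, of which $c_q^\circ$ contain one of its low valleys. Define
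\begin{align*}
g_q&=\lambda(c_q-p_q)-\ell(c_q-c_q^\circ)-\gamma p_q\\
&=a(c_q-p_q)+\ell(c_q^\circ-p_q)-\gamma p_q.
\end{align*}
Let $\theta=M/(M+1)$. The weights $\theta^q/M$, for $q\ge1$, sum to $1$. Put
\[
g(\beta)=\sum_{q\ge1}\frac{\theta^q}M\,\E g_q.
\]

\begin{clm}\label{c:level}
$g(\beta)\le\Delta(\beta)+O(1)$.
\end{clm}

\begin{proof}
We describe the shape of $\Gamma_\nu$ cheaply, and then use the fact that a random table is unlikely to contain this shape.

Number the nodes of $\Gamma_0$ in order of name, and later nodes in order of appearance. The \emph{shape} of $\Gamma_q$ is the graph on these numbers, with layers and bits. The code $K_q$ lists the first and last layer of each piece of sample $q$. For each old component without a low valley, it also gives the number of one node of that component.

The shape of $\Gamma_{q-1}$, together with $B_-$, $z_q$ and $K_q$, determines the shape of $\Gamma_q$. To see this, note that the low valleys are located by their names in $B_-$. So one node of every old component is known. In a table, each node has at most one incoming and one outgoing edge with a given bit. We therefore recover the whole component by following the word in both directions in $\Gamma_{q-1}$, as far as possible within the piece. All other nodes and edges of the pieces are new.

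Give each piece entry probability $1/(3(N+1)^2)$, each node number probability $1/(3(L+1))$, and the end of the code probability $1/3$. By (E1),
\begin{equation}\label{eq:code}
H(K_q)\le\E\big[\gamma p_q+\ell(c_q-c_q^\circ)\big]+\ln3.
\end{equation}

Fix $\nu\ge1$, and let $Y=(X,B_-,(A_q,z_q,K_q)_{q\le\nu})$. Then $Y$ determines the shape of $\Gamma_\nu$. Write $\exc$ for the number of edges minus the number of nodes. Both $U_q$ and $U_q\cap\Gamma_{q-1}$ are disjoint unions of paths, so
\[
\exc(\Gamma_\nu)=\sum_{q\le\nu}(c_q-p_q)-|\Gamma_0|.
\]
Consider a possible shape, with $n_0$ nodes and $n_1\le\nu N$ edges. It has at most $R^{n_0}$ injective placements that preserve layers. A placement prescribes at most $L$ values of each permutation, so it is present in a uniform table with probability at most $(R-L)^{-n_1}$. Since $2NL\le R$, the fraction of all tables that contain the shape is at most $R^{n_0-n_1}e^\nu$. The table $\delta$ contains $\Gamma_\nu$, and hence
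\begin{equation}\label{eq:rare}
\Lambda-H(\delta\mid Y)\ge\lambda\,\E\exc(\Gamma_\nu)-\nu.
\end{equation}

On the other hand, $Y$ and $\delta$ are independent given $(B_+,X)$. By \eqref{eq:def},
\[
\Lambda-H(\delta\mid Y)\le O(M)+I(B_+;Y\mid X).
\]
Reveal first all $A_q$, then $B_-$, then all $z_q$, and then all $K_q$. The samples are independent given $(B_+,X)$, so the $A_q$ contribute at most $\nu I(A;B_+\mid X)$ to this mutual information. By \eqref{eq:pin}, that is $O(\nu)$. By the same independence, the $z_q$ contribute at most
\[
\sum_{q\le\nu}\big(H(z_q\mid A_q,B_-,X)-H(z_q\mid A_q,B_+,X)\big)=\nu\Delta(\beta).
\]
Thus
\[
I(B_+;Y\mid X)\le O(\nu)+H(B_-)+\nu\Delta(\beta)+\sum_{q\le\nu}H(K_q).
\]
Both $H(B_-)$ and $\lambda|\Gamma_0|$ are $O(N\lambda e^{\beta-\gamma})=O(M)$. Combining these bounds with \eqref{eq:code} and \eqref{eq:rare} gives
\[
\sum_{q\le\nu}\E g_q\le\nu\big(\Delta(\beta)+O(1)\big)+O(M).
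\]
This is also true for $\nu=0$. Average over the distribution with $\Pr[\nu\ge q]=\theta^q$, whose mean is $M$, and divide by $M$.
\end{proof}

\subsection{Integration over the Levels}

\begin{clm}\label{c:int}
$\displaystyle\int g(\beta)\,d\beta\ge a\,\E D^*+\lambda w\,\E J-O(\gamma\lambda)(\E J+1)$.
\end{clm}

\begin{proof}
The joint law of $(B_+,X)$ and sample $q$ does not depend on $q$. Fix their values. A bar will denote the average over the earlier samples and over $q$, with weights $\theta^q/M$. We obtain bounds that depend only on $\beta$ and on the heights along the fixed path. The law of these heights does not depend on $\beta$, so we may integrate the bounds first and take expectations afterwards.

Let $\sigma(x)=1/(1+e^{-x})$. If each sample contains an item with probability $e^{-x}$, then the averaged probability that all earlier samples miss it is
\begin{equation}\label{eq:miss}
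\sum_{q\ge1}\frac{\theta^q}M(1-e^{-x})^{q-1}=\frac1{1+Me^{-x}}=\sigma(x-\beta).
\end{equation}
For $0\le x\le\lambda$ we have
\begin{equation}\label{eq:logistic}
\int\sigma(x-\beta)\,d\beta=\ln\frac{1+e^{x+\gamma}}{1+e^{x-\lambda-\gamma}}=x+\gamma+O(e^{-\gamma}).
\end{equation}

\emph{Pieces.} The root is active. If $P_k\le b_+$, then by (V2) valleys $k-1$ and $k$ are both active, and they lie in the same piece. If $P_k>b_+$, no piece contains both. Hence
\[
p=1+\#\{k\ge1:\phi_k\le\beta+\gamma<P_k-w\},
\]
and
\begin{equation}\label{eq:p}
\int(p-1)\,d\beta=\sum_k(P_k-\phi_k)-wJ.
\end{equation}

\emph{Old components.} A node $u_t$ of height at most $\beta+\gamma$ begins an old component if $u_t\in\Gamma_{q-1}$ and $e_t\notin\Gamma_{q-1}$. Note that $e_t\in\Gamma_{q-1}$ implies $u_t\in\Gamma_{q-1}$, and that an edge outside $B_+$ is never in $\Gamma_{q-1}$. By (P) and \eqref{eq:miss}, the averaged probability of this event is at least
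\[
\sigma(\hgt(e_t)-\beta)-\sigma(\hgt(u_t)-\beta).
\]
If instead $\hgt(u_t)>\beta+\gamma$, this difference is at most $e^{-\gamma}$. The root begins an old component with averaged probability at least $1-\sigma(-\beta)$. Therefore
\[
\bar c-1\ge\sum_{t=1}^T\big(\sigma(\hgt(e_t)-\beta)-\sigma(\hgt(u_t)-\beta)\big)-\sigma(-\beta)-Ne^{-\gamma}.
\]
Using \eqref{eq:logistic}, \eqref{eq:p} and $N\lambda e^{-\gamma}\le1$, we obtain
\begin{equation}\label{eq:c}
\int\E[\bar c-p]\,d\beta\ge\E D^*+w\,\E J-O(\gamma).
\end{equation}

\emph{Old components with a low valley.} Cut the pieces at every peak that has height at most $b_+$ and is not in $\Gamma_{q-1}$. If there are $f$ such peaks, we obtain $p+f$ parts, and each contains an active valley. No old component meets two parts, and every low valley belongs to $\Gamma_0$. Thus
\[
c^\circ-p\ge f-\#\{k\ge0:\beta-\gamma<\phi_k\le\beta+\gamma\}.
\]
The subtracted term has integral at most $2\gamma(J+1)$. When $\beta\ge P_k-w-\gamma$, peak $k$ contributes at least $\sigma(P_k-\beta)$ to $\bar f$. By (V2) this threshold is at least $-\gamma$, and
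\[
\int_{P_k-w-\gamma}^{\lambda+\gamma}\sigma(P_k-\beta)\,d\beta\ge w+\gamma-e^{-\gamma}\ge w.
\]
It follows that
\begin{equation}\label{eq:co}
\int\E[\bar c^\circ-p]\,d\beta\ge w\,\E J-2\gamma(\E J+1).
\end{equation}

Finally, $p\le J+1$, so $\int\gamma p\,d\beta=O(\gamma\lambda)(J+1)$. Add $a$ times \eqref{eq:c} to $\ell$ times \eqref{eq:co}, and use $a+\ell=\lambda$.
\end{proof}

\begin{proof}[Proof of Claim \ref{c:main}]
Claims \ref{c:level} and \ref{c:int}, with \eqref{eq:tele}, give
\[
(w+2\gamma)\big(H(z\mid A)-F\big)\ge a\,\E D^*+\lambda w\,\E J-O(\gamma\lambda)(\E J+1).
\]
We have $a\ge w+2\gamma$ by \eqref{eq:small}, and $D^*\ge0$ by (V3). Also $\lambda w/(w+2\gamma)\ge\lambda-4\gamma/\varepsilon$. Hence
\[
H(z\mid A)\ge F+\E D^*+\lambda\,\E J-O(\gamma/\varepsilon)(\E J+1).
\]
Now apply \eqref{eq:names} and the definition of $D^*$. The valley heights cancel, and
\[
H(y\mid A)\ge F+\E D+\E\sum_k(\lambda-P_k)-O(\gamma/\varepsilon)(\E J+1).
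\]
The peaks are distinct edges, and a table has at most $2L$ used edges. Averaging over $i$ first,
\[
\E\sum_k\max(P_k-\ell,0)\le\E\sum_{e\text{ used}}\mass(e)\max\Big(\ln\frac{e^{-\ell}}{\mass(e)},0\Big)\le2Le^{-\ell}\le1.
\]
So $\E\sum_k(\lambda-P_k)\ge\varepsilon\lambda\,\E J-1$. By \eqref{eq:small}, the coefficient $O(\gamma/\varepsilon)$ is at most $\varepsilon\lambda$. We conclude that
\[
H(y\mid A)\ge F+\E D-1-\varepsilon\lambda\ge F+\E D-\lambda.\qedhere
\]
\end{proof}

\end{document}
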